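\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}_{sup}^{c}}
\newcommand{\Hi}{\mathcal{H}_{inf}^{\chi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Differential Games with Discrete Impulses and Persistent Free Loops: Convergence of the Values and a Mean-Payoff Isaacs System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum discounted differential games, deterministic or with possibly degenerate noise, in which both players combine continuous controls with impulses. If a chain of impulses restores the state at zero net cost (a free loop), the double-obstacle Hamilton-Jacobi-Bellman-Isaacs inequality can have infinitely many solutions. We prove that the values of the games with reaction time $h$ nevertheless converge as $h\to0$, for three timing rules, one of which is double penalization. We make two structural assumptions. First, there are finitely many impulses, and their jump maps, possibly nonlinear, lie in a properly acting group of uniformly smooth diffeomorphisms; if the group is infinite, the jumps are bounded and the running gain vanishes at infinity. Second, the costs are $C^2$, and a simple loop that is free at one point is free everywhere, which is true of all state-independent costs. Switching games with finitely many modes are covered under the second assumption. The limit is the unique viscosity solution of a new system, in which the Isaacs operators are combined through the value of a finite mean-payoff game. Two examples show that convergence can fail when either assumption is removed.
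\end{abstract}

\noindent\textbf{Keywords:} Differential game, Impulse control, Switching game, Free loop, Mean-payoff game, Viscosity solution, Comparison theorem.\\

\noindent\textbf{AMS Classifications (2020):} 49N70, 49N25, 49L25, 91A23, 35B25.

\section{Introduction}

We consider the infinite horizon games of El Asri and Lalioui \cite{EL21}, in which each of two opponents has a continuous control and an impulse control, the jumps are nonlinear and the costs depend on the state. We also allow a diffusion coefficient $\sigma$; the deterministic case of \cite{EL21} is $\sigma=0$. The state $y(t)\in\R^n$ obeys
\begin{equation}\tag{S}
\left\{
\begin{aligned}
dy&=b(y;a_1,a_2)\,dt+\sigma(y;a_1,a_2)\,dW\quad\text{between impulses};\\
y(\tau_m^+)&=G_{\xi_m}\bigl(y(\tau_m^-)\bigr),\qquad y(\rho_k^+)=G_{\eta_k}\bigl(y(\rho_k^-)\bigr).
\end{aligned}
\right.
\end{equation}
Player-$\xi$ chooses the control $a_1$ and the impulses $(\tau_m,\xi_m)$, with $\xi_m\in U$. Player-$\eta$ chooses $a_2$ and $(\rho_k,\eta_k)$, with $\eta_k\in V$. The first maximizes, and the second minimizes,
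\begin{equation}\tag{$J$}
\mathbb E\Bigl[\int_0^\infty f(y;a_1,a_2)e^{-\lambda t}dt-\sum_m c\bigl(y(\tau_m^-),\xi_m\bigr)e^{-\lambda\tau_m}+\sum_k\chi\bigl(y(\rho_k^-),\eta_k\bigr)e^{-\lambda\rho_k}\Bigr].
\end{equation}
The continuous controls range over compact sets. The lower Isaacs operator is
\begin{equation}\label{F}
F[\phi]=\lambda\phi+\inf_{a_1}\sup_{a_2}\Bigl\{-\tfrac12\tr\bigl(\sigma\sigma^{T}D^2\phi\bigr)-b\cdot D\phi-f\Bigr\}.
\end{equation}
The upper one has $\inf$ and $\sup$ in the other order, and Isaacs' condition says that the two agree. The equation usually attached to the game is the quasi-variational inequality (QVI)
\begin{equation}\label{QVI}\tag{U}
\max\Bigl\{\min\bigl[F[v],\,v-\Hs v\bigr],\,v-\Hi v\Bigr\}=0,
\end{equation}
or its min-max counterpart, where
$$\Hs v(x)=\sup_{\xi\in U}\bigl[v(G_\xi x)-c(x,\xi)\bigr],\qquad \Hi v(x)=\inf_{\eta\in V}\bigl[v(G_\eta x)+\chi(x,\eta)\bigr].$$

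What one player pays, the other receives. A chain of impulses can therefore bring the state back at zero net cost, although every cost is positive. Such \emph{free loops} are excluded by assumption in the theory of switching games of Yong \cite{Y90}, Ishii and Koike \cite{IK91}, Djehiche, Hamad\`ene and Morlais \cite{DHM} and Hamad\`ene and Mu \cite{HM}. For impulse games, Cosso \cite{C13} imposes a strict inequality linking the two costs, and Perninge \cite{P25} a quantitative no-free-loop condition. No condition of this kind appears in \cite{EL21}, but Example \ref{ex1} below satisfies the assumptions of that paper and has a continuum of solutions. The paper \cite{EL21} ends by proposing to approximate the value in discrete time. The subsequent work \cite{EL22} identifies the limit of such approximations through the QVI, which cannot be done when the QVI has many solutions.

We thus ask the following question. Let the players intervene only on a time scale $h>0$, so that the value $v_h$ is unambiguous. In the presence of free loops, does $v_h$ have a limit, and which equation determines it?

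We answer this for discrete impulses. We assume that $U$ and $V$ are finite and that the jump maps lie in a properly acting group $\Gamma$ of uniformly smooth diffeomorphisms, for instance a lattice of translations. If $\Gamma$ is infinite, the jumps must be bounded and $f$ must vanish at infinity. The game is then a switching game whose modes are the elements of $\Gamma$. In place of the no-free-loop condition we require that the costs be $C^2$ and that free loops be \emph{persistent}: a simple loop that is free at one point is free at every point. This is no restriction for state-independent costs. In particular, no relation between $c$ and $\chi$ is then needed, and neither player has to be able to undo the other's impulses.

Our main result, Theorem \ref{main} with its two corollaries, states that under these assumptions $v_h$ converges locally uniformly. The limit is the unique viscosity solution, within a natural class, of
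\begin{equation}\label{M}\tag{M}
v=T(x,v),\qquad \Lambda_{x,v}\bigl(-F[v]\bigr)=0.
\end{equation}
Here $v$ is the vector of the values in the different modes and $T$ describes one round of interventions. The vector $\Lambda_{x,v}(g)$ is the long-run average value of the finite game with stage gain $g$ played on the moves that are exactly break-even for $v(x)$. On a free loop, (\ref{QVI}) gives only sign conditions on the Isaacs operators. System (\ref{M}) supplies the missing equation: their average along the optimally played loop is zero. The central step is a Comparison Theorem for (\ref{M}), although $\Lambda_{x,v}$ is discontinuous in $(x,v)$ and in general neither convex nor concave.

Several ideas come from earlier work. The passage to the limit combines half-relaxed limits for monotone schemes \cite{BS91}, the perturbed test functions of Evans \cite{E89} and the invariant half-lines of Kohlberg \cite{K80}. Effective Hamiltonians given by long-run games are classical in singular perturbations (Alvarez and Bardi \cite{AB10}); here the fast game need not be ergodic, and its moves depend on the unknown. For two equations, a summed equation on the contact set is familiar from the two membranes problem, whose viscosity formulation by Caffarelli, De Silva and Savin \cite{CDS} is the closest precedent we know for (\ref{M}); see also the games of Miranda and Rossi \cite{MR}. Our last example adapts the lacunary action sets of Vigeral \cite{V13} and Ziliotto \cite{Z16}.

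Section \ref{S2} gives the timing rules, the assumptions and the classic tools. Section \ref{S3} defines viscosity solutions of (\ref{M}) and shows that the half-relaxed limits of $v_h$ are sub- and super-solutions. Section \ref{S4} proves comparison and convergence. Section \ref{S5} shows that neither persistence nor discreteness can be dropped.

\section{Statement of the Game and Classic Results}\label{S2}

\subsection{The Game with a Reaction Time}

Throughout, $F$ is either the lower or the upper operator, and BUC is the space of bounded uniformly continuous functions on $\R^n$. For $w\in\mathrm{BUC}$, let $S_tw$ be the viscosity solution at time $t$ of $\partial_tu+F[u]=0$, $u(0)=w$. It is the lower or upper value of the game of duration $t$ without impulses and with terminal gain $w$ \cite{ES84,FS89}. Let $R_hw$ be the solution of $u+hF[u]=w$. Since a player may pass, we set
$$Mw=\max\{w,\Hs w\},\qquad Nw=\min\{w,\Hi w\}.$$
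Fix $\theta\in(0,1)$. We consider three timing rules.
\begin{enumerate}[(R1)]
\item \textbf{Priority.} Both players may act at the dates $kh$. As in \cite{EL21}, only the impulse of player-$\eta$ counts if both do. The value just after a date satisfies
$$v_h=S_h\min\{\Hi v_h,\,Mv_h\}.$$
\item \textbf{Alternation.} Player-$\xi$ may act at the dates $kh$, and player-$\eta$ at the dates $(k+\theta)h$. The values just after these dates satisfy
$$v_h^1=S_{\theta h}Nv_h^2,\qquad v_h^2=S_{(1-\theta)h}Mv_h^1.$$
\item \textbf{Poisson clocks.} The players receive opportunities at the rates $\theta/h$ and $(1-\theta)/h$. Then $v_h=R_h\bigl[\theta Mv_h+(1-\theta)Nv_h\bigr]$, which is the doubly penalized equation
$$F[v_h]=\frac{\theta}{h}\bigl(\Hs v_h-v_h\bigr)^+-\frac{1-\theta}{h}\bigl(v_h-\Hi v_h\bigr)^+.$$
\end{enumerate}
We take these dynamic programming equations as the definition of the lower and upper values with reaction time $h$. Under Isaacs' condition the two coincide.

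\begin{example}\label{ex1}
(Matching Pennies.) Let $n=2$, $b=\sigma=0$, $\lambda=1$ and $f=2\sin x_1\sin x_2$. Player-$\xi$ may change the sign of $x_1$, and player-$\eta$ that of $x_2$, each at cost $1$. For $s\in[-1,1]$ put
$$v^s=\max\bigl\{-\tfrac12,\min\{f,\tfrac12\}\bigr\}+s\bigl(|f|-\tfrac12\bigr)^+.$$
Each impulse changes $f$ into $-f$, so $\Hs v^s\le v^s\le\Hi v^s$. Where $|f|\le\frac12$ we have $v^s=f$. Where $f>\frac12$ we have $v^s=\Hi v^s\le f$, and where $f<-\frac12$ we have $v^s=\Hs v^s\ge f$. Every $v^s$ is therefore a bounded Lipschitz solution of (\ref{QVI}) and of its min-max counterpart. Hence the Comparison Theorem of \cite{EL21} does not hold as stated; its proof bounds a difference of maxima by the minimum of the differences.

Here (R1)--(R3) reduce, where $|f|>\frac12$, to two linear equations. Solving them gives $v_h\to v^0$ under (R1), and $v_h\to v^{2\theta-1}$ under (R2) and (R3). The timing rule thus remains visible in the limit.\qed
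\end{example}

\subsection{Assumptions}

We treat the three rules, and switching games, in a single framework. A \emph{system} consists of a finite or countable set $I$ of modes, an operator $F_i$ for each mode, and a map
\begin{equation}\label{T}
T_i(x,w)=\max_{\alpha}\min_{\beta}\bigl\{P_e\cdot w+r_e(x)\bigr\},\qquad e=(i,\alpha,\beta),\quad w\in\R^I.
\end{equation}
We call $e$ a \emph{move from $i$}. The probability vector $P_e$ is the law of the next mode, and $r_e$ is the net payment to player-$\xi$. The values $v_h=(v_{h,i})_{i\in I}$ are defined by
\begin{equation}\label{scheme}
v_{h,i}=S_h^i\bigl[T_i(\cdot,v_h(\cdot))\bigr],\qquad i\in I,
\end{equation}
where $S^i_h$ stands for either the semigroup or the resolvent of $F_i$. For a move $e$ from $i$ we write
$$\ell_e(w)=P_e\cdot w-w_i,\qquad L_e(x,w)=\ell_e(w)+r_e(x).$$
These quantities do not change when the same number is added to all components of $w$. The move is \emph{tight} at $(x,w)$ if $L_e(x,w)=0$. It \emph{stays in} $K\subset I$ if $P_e(K)=1$.

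A \emph{loop} is a finitely supported probability $\mu$ on the moves such that $\sum_e\mu_e\ell_e=0$. Its net cost is $r_\mu(x)=\sum_e\mu_er_e(x)$. A loop is \emph{simple} if it is an extreme point of the convex set of loops. When all the $P_e$ are Dirac masses, the simple loops are the uniform measures on the cycles that visit no mode twice.

\begin{itemize}
\item[\textbf{[H$_F$]}] \textbf{(Dynamics and Gain)} Each $F_i$ has the form (\ref{F}), in either order, with $\lambda_i\ge\lambda_0>0$. The coefficients $b_i,\sigma_i,f_i$ are continuous, and are bounded and Lipschitz in $x$ uniformly in the controls and in $i$.
\item[\textbf{[H$_T$]}] \textbf{(Moves)} There are finitely many moves from each mode, each $P_e$ has finite support, $r_e\in\mathrm{BUC}$, and $T(x,0)=0$.
\item[\textbf{[H$_L$]}] \textbf{(Persistent Loops)} For every simple loop $\mu$, the function $r_\mu$ vanishes either nowhere or everywhere. In the second case $r_e\in C^2$ whenever $\mu_e>0$.
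\item[\textbf{[H$_\infty$]}] \textbf{(Confinement)} Either $I$ is finite, or $\sup_h|v_{h,i}|\to0$ locally uniformly as $i\to\infty$, that is, as $i$ leaves every finite set.
\end{itemize}

\begin{remark}\label{rem1}
Assumption H$_L$ holds if $r_e(x)=k(x)\bar r_e$, with $k$ positive and $C^2$ and with arbitrary constants $\bar r_e$. In particular it holds, under each rule, for all state-independent costs. Under (R1), the simple loops are the pass, whose cost is identically zero, and the simple cycles of impulses. In that case H$_L$ also follows from the classical no-free-loop condition.\qed
\end{remark}

For the impulse game we assume H$_F$ for the single operator $F$, together with the following.
\begin{itemize}
\item[\textbf{[H$_g$]}] \textbf{(Discrete Impulses)} The sets $U$ and $V$ are finite. The maps $G_\xi,G_\eta$ belong to a group $\Gamma$ of $C^3$ diffeomorphisms of $\R^n$, whose derivatives of orders one to three are bounded uniformly over $\Gamma$. The action is proper: for each compact $C$, only finitely many $\gamma\in\Gamma$ satisfy $\gamma C\cap C\ne\emptyset$. If $\Gamma$ is infinite, then $G_\xi-\mathrm{id}$ and $G_\eta-\mathrm{id}$ are bounded, and $f\to0$ as $|x|\to\infty$, uniformly in the controls.
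\item[\textbf{[H$_{c,\chi}$]}] \textbf{(Costs)} The functions $c(\cdot,\xi)$ and $\chi(\cdot,\eta)$ are bounded, Lipschitz and $C^2$, with positive infimum.
\end{itemize}

\subsection{Classic Results}

Under H$_F$, the equations defining $S_h^i$ have unique bounded viscosity solutions, obey the comparison principle and preserve BUC \cite{CIL92,FS89}.

\begin{lemma}\label{step}
Assume H$_F$. The operator $S_h^i$ is monotone. For $a\in\R$ we have $S^i_h(w+a)=S^i_hw+d_ha$, with $d_h=e^{-\lambda_ih}$ or $d_h=(1+\lambda_ih)^{-1}$. If $\phi\in C^2$ is constant outside a compact set, then, uniformly on $\R^n$,
\begin{equation}\label{cons}
S_h^i\phi=\phi-hF_i[\phi]+o(h).
\end{equation}
For such $\phi$, moreover, $S_h^i\phi\le\phi$ if $F_i[\phi]\ge0$, and $S_h^i\phi\ge\phi$ if $F_i[\phi]\le0$.
\end{lemma}
\begin{proof}
Everything follows from comparison. For (\ref{cons}), note that $F_i[\phi]\in\mathrm{BUC}$, and choose $g_\eps$ smooth, with bounded derivatives, such that $|g_\eps-F_i[\phi]|\le\eps$. For $C_\eps$ large, $\phi-tg_\eps\pm(\eps t+C_\eps t^2)$ are a super- and a sub-solution of the Cauchy problem. With $t=h$ they are also a super- and a sub-solution of the resolvent equation.
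\end{proof}

Under H$_F$ and H$_T$, the right-hand side of (\ref{scheme}) is therefore a monotone contraction on uniformly bounded families of BUC functions. Since $T$ fixes constants, the unique fixed point satisfies
\begin{equation}\label{bound}
|v_{h,i}|\le C_0\quad\text{and}\quad|T_i(\cdot,v_h)|\le C_0,\qquad C_0:=\sup_i\|f_i\|_\infty/\lambda_0 .
\end{equation}

\begin{proposition}\label{lift}
Assume H$_F$, H$_g$ and H$_{c,\chi}$. Under each of the rules (R1)--(R3), the family $(v_h\circ\gamma)_{\gamma\in\Gamma}$ solves a system (\ref{scheme}) that satisfies H$_F$, H$_T$ and H$_\infty$.
\end{proposition}
\begin{proof}
Put $F_\gamma[\phi]=F[\phi\circ\gamma^{-1}]\circ\gamma$. By the chain rule and H$_g$, these operators satisfy H$_F$. An impulse $\xi$ sends the mode $\gamma$ to $G_\xi\gamma$ with payment $-c(\gamma x,\xi)$. An impulse $\eta$ sends it to $G_\eta\gamma$ with payment $\chi(\gamma x,\eta)$. A pass keeps the mode and pays nothing.

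Let $\alpha\in U\cup\{\text{pass}\}$ and $\beta\in V\cup\{\text{pass}\}$. Under (R1), take $I=\Gamma$; the move executes $\beta$, unless $\beta$ is a pass, in which case it executes $\alpha$. Under (R3), take $I=\Gamma$; the move executes $\alpha$ with probability $\theta$ and $\beta$ otherwise, and $r_e$ is the expected payment. Under (R2), take $I=\Gamma\times\{1,2\}$, with operators $\theta F_\gamma$ and $(1-\theta)F_\gamma$; the move executes $\beta$ in phase $1$ and $\alpha$ in phase $2$, and changes the phase. In each case we obtain (\ref{scheme}), and $T(x,0)=0$ because the costs are positive.

Suppose that $\Gamma$ is infinite. Let $0\le\zeta\le1$ be smooth, compactly supported and equal to $1$ on the unit ball. Given $\eps>0$, put $\psi(x)=\bigl(2\eps+\|f\|_\infty\zeta(x/R)\bigr)/\lambda$. For $R$ large we have $|f|\le\eps$ on $\{|x|\ge R\}$, and the derivatives of $\psi$ are $O(1/R)$. Hence $F[\psi]\ge0\ge F[-\psi]$. Also, an impulse changes $\psi$ by less than the smallest cost, so $M$ and $N$ fix $\pm\psi$. Lemma \ref{step} gives $|v_h|\le\psi$ for all $h$. Thus $v_h(x)\to0$ as $|x|\to\infty$, uniformly in $h$, and H$_\infty$ follows because the action is proper.
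\end{proof}

We shall use two further known results.
\begin{enumerate}[i.]
\item \textbf{Kohlberg's theorem} \cite{K80}. Let $\Phi:\R^d\to\R^d$ be piecewise affine and nonexpansive for some norm. Then there are $z,\Lambda\in\R^d$ with $\Phi(z+s\Lambda)=z+(s+1)\Lambda$ for all $s\ge0$. In particular $\Phi^k(0)/k\to\Lambda$.
\item \textbf{Alexandrov's theorem and Jensen's lemma} \cite[Appendix]{CIL92}. A semiconvex function $\Psi$ has a second-order Taylor expansion almost everywhere. If $\hat z$ is a strict local maximum of $\Psi$ and $\eps>0$, then the set of $z\in B_\eps(\hat z)$ that are local maxima of $\Psi+\langle q,\cdot\rangle$ for some $|q|\le\eps$ has positive measure.
\end{enumerate}

\section{Viscosity Characterization of the Limit}\label{S3}

\begin{definition}{(Tangent Game)}
A finite nonempty set $K\subset I$ is an \emph{arena} at $(x,w)$ if $T_i(x,w)=w_i$ for all $i\in K$, and every tight move from $K$ stays in $K$. For $z\in\R^K$ and $i\in K$ we then put
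\begin{equation}\label{tangent}
T'_i(z)=\max_\alpha\min_\beta
\begin{cases}
+\infty&\text{if }L_e(x,w)>0,\\
P_e\cdot z&\text{if }L_e(x,w)=0,\\
-\infty&\text{if }L_e(x,w)<0.
\end{cases}
\end{equation}
The \emph{mean payoff} of $g\in\R^K$ is $\Lambda^K_{x,w}(g)=\lim_k\Phi^k(0)/k$, where $\Phi(z)=g+T'(z)$.\qed
\end{definition}

Since $\max_\alpha\min_\beta L_e(x,w)=0$ for $i\in K$, the map $T'$ is finite. It is piecewise linear, positively homogeneous and monotone, and it commutes with the addition of constants. It is thus nonexpansive in the maximum norm, and the limit exists by Kohlberg's theorem. The mean payoff is nondecreasing in $g$ and in $T'$. Adding a constant to $g$ adds the same constant to it.

Let $\phi=(\phi_i)_{i\in I}$ be a family of $C^2$ functions. We call $(\phi,K)$ an \emph{admissible test} at $x_0$ if
\begin{itemize}
\item $K$ is an arena at $(x_0,\phi(x_0))$;
\item every move from $K$ that is tight at $(x_0,\phi(x_0))$ is tight at $(x,\phi(x))$ for all $x$ near $x_0$.
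\end{itemize}
The test \emph{touches $u$ from above} if each $\phi_i\ge u_i$ near $x_0$ and $K=\{i:\phi_i(x_0)=u_i(x_0)\}$. Touching from below is defined in the same way. We abbreviate
$$\Lambda[\phi](x_0):=\Lambda^K_{x_0,\phi(x_0)}\Bigl(\bigl(-F_i[\phi_i](x_0)\bigr)_{i\in K}\Bigr)\in\R^K.$$
Inequalities between vectors are understood componentwise.

\begin{definition}{(Viscosity Solution)}
A uniformly bounded family $u=(u_i)_{i\in I}$ is:
\begin{enumerate}[i.]
\item a \emph{sub-solution} of (\ref{M}) if each $u_i$ is upper semicontinuous, $u\le T(\cdot,u)$, and $\Lambda[\phi](x_0)\ge0$ whenever an admissible test touches $u$ from above at $x_0$;
\item a \emph{super-solution} of (\ref{M}) if each $u_i$ is lower semicontinuous, $u\ge T(\cdot,u)$, and $\Lambda[\phi](x_0)\le0$ whenever an admissible test touches $u$ from below at $x_0$;
\item a \emph{solution} of (\ref{M}) if it is both.\qed
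\end{enumerate}
\end{definition}

Suppose that $I$ is finite and that a solution $v$ is $C^2$ on an open set where the set of tight moves does not change. Then $(v,I)$ is locally an admissible test, so (\ref{M}) holds there in the classical sense.

\subsection{Useful Lemmas}

\begin{lemma}\label{local}
Assume H$_T$, and let $(\phi,K)$ be an admissible test at $x_0$. There is $\eps>0$ such that
$$T_i\bigl(x,\phi(x)+y\bigr)=\phi_i(x)+T_i'(y|_K)\qquad\text{for }i\in K,\ |x-x_0|\le\eps,\ \|y\|_\infty<\eps.$$
\end{lemma}
\begin{proof}
The left-hand side minus $\phi_i(x)$ equals $\max_\alpha\min_\beta\{L_e(x,\phi(x))+P_e\cdot y\}$. Choose $\eps$ so that, for $|x-x_0|\le\eps$, the tight moves from $K$ remain tight and the others keep their sign, with $|L_e|\ge2\eps$. Consider the nondecreasing map that fixes $[-\eps,\eps]$, sends larger numbers to $+\infty$ and sends smaller numbers to $-\infty$. It commutes with $\max$ and $\min$, so it sends the above expression to $T_i'(y|_K)$. This image is finite, hence equal to the expression itself.
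\end{proof}

The next lemma is the only place where H$_L$ is used. It shows that on a strongly connected set of tight moves, the costs can be removed by a smooth change of unknown.

\begin{lemma}\label{gauge}
Assume H$_T$ and H$_L$. Let $I_1\subset I$ be finite, and let $E_1$ be a set of moves from $I_1$ that stay in $I_1$ and are tight at $(x_0,w)$. Draw an arc $i\to j$ if $P_e(j)>0$ for some $e\in E_1$ from $i$, and suppose that this graph on $I_1$ is strongly connected. Then there is $\varphi\in C^2(\R^n;\R^{I_1})$ such that
$$\varphi(x_0)=w|_{I_1},\qquad L_e\bigl(x,\varphi(x)\bigr)=0\quad\text{for all }e\in E_1,\ x\in\R^n.$$
\end{lemma}
\begin{proof}
If $E_1$ is empty, take $\varphi$ constant. Otherwise let $\ell=(\ell_e)_{e\in E_1}:\R^{I_1}\to\R^{E_1}$ and $r=(r_e)_{e\in E_1}$. The loops carried by $E_1$ form a polytope. It is a face of the set of all loops, so its vertices are simple. Each loop $\mu$ of this polytope satisfies $r_\mu(x_0)=\sum_e\mu_eL_e(x_0,w)=0$. By H$_L$ applied to the vertices, $r_\mu\equiv0$ for all of them.

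Consider the Markov chain on $I_1$ that picks uniformly one of the $n_i$ moves of $E_1$ from its current mode $i$. It is irreducible, so it has a positive invariant law $\pi$. Setting $\bar\mu_e=\pi_i/n_i$ for $e$ from $i$ defines a loop that charges every $e\in E_1$.

This has two consequences. First, every $e\in E_1$ is charged by a vertex, so $r\in C^2$. Second, every $\nu\in\ker\ell^{T}$ is a linear combination of loops, because $\nu+s\bar\mu$ is positive for $s$ large. Thus $r(x)$ is orthogonal to $\ker\ell^T$, which means that it lies in the range of $\ell$. If $A$ is a linear right inverse of $\ell$ on its range, then $\varphi(x)=w|_{I_1}+A\bigl(r(x_0)-r(x)\bigr)$ has the required properties.
\end{proof}

\subsection{Viscosity Characterization}

We introduce the half-relaxed limits
$$\overline v_i(x)=\limsup_{h\to0,\ x'\to x}v_{h,i}(x'),\qquad \underline v_i(x)=\liminf_{h\to0,\ x'\to x}v_{h,i}(x').$$

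\begin{theorem}\label{limits}
Assume H$_F$ and H$_T$. Then $\overline v$ is a sub-solution and $\underline v$ is a super-solution of (\ref{M}).
\end{theorem}
\begin{proof}
We treat $\overline v$; for $\underline v$ one reverses the inequalities.

\textbf{Step 1: The constraint.} Fix $i$, $x_0$ and $a>T_i(x_0,\overline v(x_0))$. For small $h$ we have $T_i(\cdot,v_h)\le a$ on a fixed ball around $x_0$. By (\ref{bound}), $T_i(\cdot,v_h)$ then lies below a fixed smooth function that equals $a$ near $x_0$ and is constant outside a compact set. Lemma \ref{step} gives $\overline v_i(x_0)\le a$. Hence $\overline v\le T(\cdot,\overline v)$.

\textbf{Step 2: The mean payoff.} Let an admissible test $(\phi,K)$ touch $\overline v$ from above at $x_0$. We add $|x-x_0|^4$ to every component of $\phi$, which changes neither admissibility nor $\Lambda:=\Lambda[\phi](x_0)$. Put $g_i=-F_i[\phi_i](x_0)$. By Kohlberg's theorem and homogeneity, there is $z\in\R^K$ such that
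\begin{equation}\label{half}
T'(t\Lambda+hz)=t\Lambda+hz+h(\Lambda-g)\qquad\text{for all }t,h>0.
\end{equation}
Take $\eps$ from Lemma \ref{local}, and fix $t>0$ with $2t\|\Lambda\|_\infty<\eps$. Let $K'$ be the finite set of modes outside $K$ that can be reached from $K$ in one move. Choose a closed ball $B$ centered at $x_0$, of radius at most $\eps$, on which $\overline v_i\le\phi_i-|x-x_0|^4$ for $i\in K$ and $\overline v_j<\phi_j$ for $j\in K'$. For small $h$, we have $v_{h,j}\le\phi_j$ on $B$ for all $j\in K'$.

Let $(i_h,x_h)$ attain
$$m_h=\max_{i\in K,\ x\in B}\bigl\{v_{h,i}(x)-\phi_i(x)-t\Lambda_i-hz_i\bigr\}.$$
Choose an index $i_0$ minimizing $\Lambda$, and let $h\to0$ along a sequence realizing the half-relaxed limit $\overline v_{i_0}(x_0)$. Then $\liminf m_h\ge-t\min\Lambda$. Along a subsequence with $i_h=i$ and $x_h\to\bar x$, we also have $\limsup m_h\le-|\bar x-x_0|^4-t\Lambda_i$. Therefore
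$$x_h\to x_0,\qquad \Lambda_i=\min\Lambda,\qquad a_h:=t\Lambda_i+hz_i+m_h\to0.$$

Define $y=t\Lambda+hz+m_h$ on $K$, and $y=0$ elsewhere. For small $h$ we have $\|y\|_\infty<\eps$, and $v_h\le\phi+y$ on $B$ in the modes of $K\cup K'$. Monotonicity, Lemma \ref{local} and (\ref{half}) give
$$T_i(\cdot,v_h)\le\phi_i+a_h+h(\Lambda_i-g_i)\qquad\text{on }B.$$
Increase $\phi_i$ near $\partial B$ so that it extends as a $C^2$ function equal to a constant larger than $C_0+1$ outside $B$. By (\ref{bound}), the inequality then holds on $\R^n$. Apply $S_h^i$ and evaluate at $x_h$. Since $a_h\to0$, Lemma \ref{step} yields
$$\phi_i(x_h)+a_h=v_{h,i}(x_h)\le\phi_i(x_h)+hg_i+a_h+h(\Lambda_i-g_i)+o(h).$$
Thus $\min\Lambda=\Lambda_i\ge0$.
\end{proof}

\section{Uniqueness of the Viscosity Solution and Convergence}\label{S4}

The difficulty in comparing two solutions is that their tangent games differ and change discontinuously from point to point. Moreover, the second derivatives of several components have to be controlled at the same point. We construct two admissible tests that share an arena, on which the two tangent games are ordered.

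\begin{theorem}{(Comparison Theorem)}\label{comp}
Assume H$_F$, H$_T$ and H$_L$. Let $u$ be a sub-solution and $v$ a super-solution of (\ref{M}). If $I$ is infinite, assume that $(u_i-v_i)^+\to0$ locally uniformly as $i\to\infty$. Then $u\le v$.
\end{theorem}
\begin{proof}
Suppose that $m_0=\sup_{i,x}(u_i-v_i)>0$. We divide the proof into four steps.

\textbf{Step 1: Removing the costs.} Let $\langle x\rangle=(1+|x|^2)^{1/2}$. For small $\kappa>0$, the function $(i,x)\mapsto u_i(x)-v_i(x)-\kappa\langle x\rangle$ attains a maximum, larger than $m_0/2$, at some $x_0$. Put
$$m=\max_i(u_i-v_i)(x_0)\ge m_0/2,\qquad \rho(x)=\kappa\langle x\rangle-\kappa\langle x_0\rangle+|x-x_0|^4.$$
The set $I_0$ of the indices attaining $m$ is finite. For a move $e$ from $I_0$,
$$L_e(x_0,v(x_0))-L_e(x_0,u(x_0))=P_e\cdot\bigl(v(x_0)+m-u(x_0)\bigr)\ge0,$$
with equality exactly when $e$ stays in $I_0$. Let $E_0$ be the set of moves from $I_0$ that are tight at both $(x_0,u(x_0))$ and $(x_0,v(x_0))$. These moves stay in $I_0$. Every other move from $I_0$ satisfies
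\begin{equation}\label{alt}
L_e(x_0,u(x_0))<0\qquad\text{or}\qquad L_e(x_0,v(x_0))>0.
\end{equation}

In the graph that $E_0$ defines on $I_0$, choose a strongly connected component $I_1$ with no outgoing arc. Let $E_1$ be the set of moves of $E_0$ from $I_1$, and let $\varphi$ be given by Lemma \ref{gauge} with $w=u(x_0)$. Then
\begin{equation}\label{lin}
L_e\bigl(x,\varphi(x)+z\bigr)=\ell_e(z)\qquad\text{for }e\in E_1,\ x\in\R^n,\ z\in\R^{I_1}.
\end{equation}
For $i\in I_1$ put $\tilde u_i=u_i-\varphi_i-\rho$ and $\tilde v_i=v_i+m-\varphi_i$. These functions vanish at $x_0$, and
\begin{equation}\label{strict}
\tilde u_i-\tilde v_i\le-|x-x_0|^4.
\end{equation}

\textbf{Step 2: Doubling the variables at good points.} Let $B$ be the closed unit ball centered at $x_0$. For $\delta>0$ and $i\in I_1$ define
$$U_i(x)=\max_{x'\in B}\Bigl\{\tilde u_i(x')-\frac{|x-x'|^2}{2\delta}\Bigr\},\qquad V_i(y)=\min_{y'\in B}\Bigl\{\tilde v_i(y')+\frac{|y-y'|^2}{2\delta}\Bigr\}.$$
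The $U_i$ are semiconvex and the $V_i$ are semiconcave. Call $x$ \emph{good} for $U$ if two conditions hold:
\begin{itemize}
\item $U(x+\zeta)=Q(\zeta)+o(|\zeta|^2)$ for a vector $Q$ of polynomials of degree at most two;
\item for each $e\in E_1$ with $\ell_e(U(x))=0$, the polynomial $\ell_e(Q)$ is identically zero.
\end{itemize}
Almost every $x$ is good. Indeed, the first condition is Alexandrov's theorem. For the second, almost every point of $Z_e=\{\ell_e(U)=0\}$ is a density point of $Z_e$. If $\ell_e(Q)\ne0$ at such a point, its lowest-order homogeneous part prevents $\ell_e(U)$ from vanishing near $x$ in some open cone with vertex $x$, which contradicts density. Good points for $V$ are defined in the same way, with polynomials $Q'$.

The function
$$\Psi(x,y)=\max_{i\in I_1}\bigl(U_i(x)-V_i(y)\bigr)-\frac{|x-y|^2}{2\delta}$$
is semiconvex, tends to $-\infty$ at infinity, and satisfies $\Psi(x_0,x_0)\ge0$. Subtract $\delta/2$ times the squared distance to one of its maximum points, and apply Jensen's lemma. We obtain a pair $(x,y)$, with $x$ good for $U$ and $y$ good for $V$, such that $\Psi(x,y)\ge-\delta$. At this pair, $\Psi$ is touched from above by a quadratic function with gradient of norm at most $\delta$ and Hessian $\delta\,\mathrm{Id}$.

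Let $K\subset I_1$ be the set of indices attaining the maximum in $\Psi(x,y)$. For $i\in K$, the same quadratic function touches $U_i-V_i-|\cdot-\cdot|^2/2\delta$ from above. So $p=DU_i(x)$ and $p'=DV_i(y)$ do not depend on $i\in K$. With $X_i=D^2Q_i$ and $Y_i=D^2Q_i'$, we have
\begin{equation}\label{matrix}
\Bigl|p-\frac{x-y}\delta\Bigr|,\ \Bigl|p'-\frac{x-y}\delta\Bigr|\le\delta,\qquad
\begin{pmatrix}X_i&0\\0&-Y_i\end{pmatrix}\le\frac1\delta\begin{pmatrix}\mathrm{Id}&-\mathrm{Id}\\-\mathrm{Id}&\mathrm{Id}\end{pmatrix}+\delta\,\mathrm{Id}.
\end{equation}
Consequently, for all $i\in K$, the extrema defining $U_i(x)$ and $V_i(y)$ are attained at the same points $\hat x=x+\delta p$ and $\hat y=y-\delta p'$. With $\Sigma=|\hat x-x|^2+|x-y|^2+|y-\hat y|^2$, we get
$$\tilde u_i(\hat x)-\tilde v_i(\hat y)\ge\frac{\Sigma}{2\delta}-\delta\qquad(i\in K).$$

From now on $o(1)$ refers to $\delta\to0$ with $\kappa$ fixed. Boundedness gives $\Sigma\to0$. Semicontinuity and (\ref{strict}) then give
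\begin{equation}\label{conv}
\hat x,\hat y,x,y\to x_0,\qquad \Sigma/\delta\to0,\qquad \tilde u_i(\hat x),\ \tilde v_i(\hat y)=o(1)\quad(i\in K).
\end{equation}
In particular $\hat x$ and $\hat y$ are interior to $B$ for small $\delta$. Semicontinuity also gives $U_j(x)\le o(1)$ and $V_j(y)\ge-o(1)$ for every $j\in I_1$.

\textbf{Step 3: Two tests with a common arena.} Take $\eps_j=0$ for $j\in K$ and $\eps_j\in(0,\delta)$ for $j\notin K$. For $j\in I_1$ put
\begin{align*}
\phi_j(\zeta)&=\varphi_j(\zeta)+Q_j(\zeta-\hat x)+\eps_j+\rho(\zeta)+\frac{|\hat x-x|^2}{2\delta}+\delta|\zeta-\hat x|^2,\\
\psi_j(\zeta)&=\varphi_j(\zeta)+Q'_j(\zeta-\hat y)-\eps_j-m-\frac{|\hat y-y|^2}{2\delta}-\delta|\zeta-\hat y|^2.
\end{align*}
For $j\notin I_1$ take the constants $\phi_j=u_j(\hat x)+\eps_j$ and $\psi_j=v_j(\hat y)-\eps_j$.

For $\zeta\in B$ we have $\tilde u_j(\zeta)\le U_j(x+\zeta-\hat x)+|\hat x-x|^2/2\delta$. So each $\phi_j\ge u_j$ near $\hat x$, with equality at $\hat x$ exactly for $j\in K$. Likewise each $\psi_j\le v_j$ near $\hat y$, with equality at $\hat y$ exactly for $j\in K$. By Step 2, for each $j$,
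\begin{equation}\label{near}
\phi_j(\hat x)\le u_j(x_0)+o(1),\qquad\psi_j(\hat y)\ge v_j(x_0)-o(1),
\end{equation}
and for $j\in K$ both relations are equalities up to $o(1)$.

Write $L_e^\phi=L_e(\hat x,\phi(\hat x))$ and $L_e^\psi=L_e(\hat y,\psi(\hat y))$. We choose the $\eps_j$ so that:
\begin{enumerate}[(a)]
\item the maximum of $U_j(x)-V_j(y)+2\eps_j$ over $I_1$ is still attained on $K$;
\item $L_e^\phi\neq0$ and $L^\psi_e\neq0$ for every move from $K$ that does not stay in $K$.
\end{enumerate}
This is possible: (a) holds for small $\eps_j$, and (b) excludes finitely many hyperplanes in finitely many of the $\eps_j$.

Let $e$ be a move from $K$. If $e\in E_1$, then (\ref{lin}) and (a) give
$$L_e^\phi=\ell_e\bigl(U(x)+\eps\bigr)\le\ell_e\bigl(V(y)-\eps\bigr)=L_e^\psi.$$
If $e\notin E_1$, then (\ref{alt}) and (\ref{near}) give $L_e^\phi<0$ or $L_e^\psi>0$ for small $\delta$. In both cases
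\begin{equation}\label{signs}
\sgn L_e^\phi\le\sgn L_e^\psi .
\end{equation}

Next suppose that $L_e^\phi=0$. By (b), $e$ stays in $K$. Hence $L_e(x_0,u(x_0))=L_e(x_0,v(x_0))$, and this number equals $L_e^\phi+o(1)$. There are finitely many moves from $I_1$, so for small $\delta$ the number is zero, that is, $e\in E_1$. Then $\ell_e(U(x))=0$, and since $x$ is good,
$$L_e(\zeta,\phi(\zeta))=\ell_e\bigl(Q(\zeta-\hat x)\bigr)=0\qquad\text{for all }\zeta.$$
So the tight moves from $K$ stay in $K$ and remain tight along $\phi$. The same argument applies to $\psi$.

Finally, let $i\in K$. We have $T_i(\hat x,\phi(\hat x))\ge T_i(\hat x,u(\hat x))\ge u_i(\hat x)=\phi_i(\hat x)$, and similarly $T_i(\hat y,\psi(\hat y))\le\psi_i(\hat y)$. Together with (\ref{signs}), this gives
$$0\le\max_\alpha\min_\beta\sgn L_e^\phi\le\max_\alpha\min_\beta\sgn L_e^\psi\le0.$$
Thus $T_i(\hat x,\phi(\hat x))=\phi_i(\hat x)$ and $T_i(\hat y,\psi(\hat y))=\psi_i(\hat y)$. Both $(\phi,K)$ and $(\psi,K)$ are therefore admissible tests, and
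\begin{equation}\label{two}
\Lambda[\phi](\hat x)\ge0\ge\Lambda[\psi](\hat y).
\end{equation}
Moreover, by (\ref{signs}) and (\ref{tangent}), their tangent maps satisfy $T'_\phi\le T'_\psi$ on $\R^K$.

\textbf{Step 4: The contradiction.} Let $i\in K$. By (\ref{matrix}), H$_F$ and (\ref{conv}), uniformly in the controls,
\begin{align*}
\tr\bigl(\sigma_i\sigma_i^T(\hat x)X_i\bigr)-\tr\bigl(\sigma_i\sigma_i^T(\hat y)Y_i\bigr)&\le C\Bigl(\frac{|\hat x-\hat y|^2}{\delta}+\delta\Bigr)=o(1),\\
b_i(\hat x)\cdot p-b_i(\hat y)\cdot p'&\le C\Bigl(\frac{|\hat x-\hat y|\,|x-y|}{\delta}+\delta\Bigr)=o(1).
\end{align*}
The terms involving $f_i$, $D\varphi_i$ and $D^2\varphi_i$ differ by $o(1)$ between $\hat x$ and $\hat y$. The derivatives of $\rho$ contribute at most $C\kappa+o(1)$, where $C$ depends only on $n$ and the bounds in H$_F$. Since $\phi_i(\hat x)-\psi_i(\hat y)=m+o(1)$, we obtain
$$F_i[\phi_i](\hat x)-F_i[\psi_i](\hat y)\ge\lambda_0m_0/2-C\kappa-o(1).$$
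Choosing first $\kappa$ and then $\delta$ small, we make the right-hand side at least $d:=\lambda_0m_0/4$. As $T'_\phi\le T'_\psi$, the monotonicity of the mean payoff gives $\Lambda[\phi](\hat x)\le\Lambda[\psi](\hat y)-d$. This contradicts (\ref{two}).
\end{proof}

\begin{theorem}{(Convergence)}\label{main}
Assume H$_F$, H$_T$, H$_L$ and H$_\infty$. Then (\ref{M}) has a unique bounded viscosity solution $v$, subject, when $I$ is infinite, to $v_i\to0$ locally uniformly as $i\to\infty$. For every $i$, the values $v_{h,i}$ and $T_i(\cdot,v_h)$ converge to $v_i$ locally uniformly as $h\to0$.
\end{theorem}
\begin{proof}
By Theorem \ref{limits} and H$_\infty$, Theorem \ref{comp} applies to $\overline v$ and $\underline v$, so $\overline v\le\underline v$. The two are therefore equal to a continuous solution $v$, and the convergence is locally uniform. Then $T_i(\cdot,v_h)\to T_i(\cdot,v)=v_i$. Uniqueness follows from Theorem \ref{comp}.
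\end{proof}

\begin{corollary}{(Impulse Games)}
Assume H$_F$, H$_g$ and H$_{c,\chi}$, and fix one of the rules (R1)--(R3). Suppose that the system of Proposition \ref{lift} satisfies H$_L$, which is automatic if the costs do not depend on the state. Then:
\begin{enumerate}[i.]
\item the lower and the upper values with reaction time $h$ converge locally uniformly as $h\to0$, and each limit is characterized by the corresponding system (\ref{M}) as in Theorem \ref{main};
\item under Isaacs' condition, the two limits coincide;
\item under (R1), each limit is a viscosity solution of the corresponding QVI (\ref{QVI}).
\end{enumerate}
\end{corollary}
\begin{proof}
The first two claims follow from Proposition \ref{lift}, Remark \ref{rem1} and Theorem \ref{main}. For the third, the identity $v=T(\cdot,v)$ says that $v\le\Hi v$, and that $v\ge\Hs v$ wherever $v<\Hi v$.

Let $\phi\in C^2$ touch $v$ from above at a point $x_0$ where $v>\Hs v$. Use $\phi$ in the mode $\mathrm{id}$, and the constants $v(\gamma x_0)+\eps$ in the other modes. For small $\eps>0$, the impulses of player-$\xi$ from $\mathrm{id}$ have $L_e<0$, those of player-$\eta$ have $L_e>0$, and only the pass is tight. So this is an admissible test with $K=\{\mathrm{id}\}$ and $\Lambda(g)=g$, and we get $F[\phi](x_0)\le0$. If $\phi$ touches from below at a point where $v<\Hi v$, the constants $v(\gamma x_0)-\eps$ give $F[\phi](x_0)\ge0$ in the same way.
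\end{proof}

\begin{corollary}{(Switching Games)}
Consider finitely many modes satisfying H$_F$, and any sets of switches allowed to the two players. Let the switching costs be $k(x)c_{ij}$ and $k(x)\chi_{ij}$, with arbitrary constants $c_{ij},\chi_{ij}\ge0$ and a positive $k\in\mathrm{BUC}\cap C^2$. Under each of (R1)--(R3), the values converge locally uniformly to the unique bounded solution of (\ref{M}).
\end{corollary}
\begin{proof}
Define the moves as in Proposition \ref{lift}, and apply Remark \ref{rem1} and Theorem \ref{main}.
\end{proof}

\section{Two Examples of Divergence}\label{S5}

In both examples $\sigma=0$, $\lambda=1$, there are no continuous controls, and the rule is (R2) with $\theta=\frac12$. We put $q=e^{-h/2}$.

\begin{example}
(A Loop That Is Free at One Point.) Let $n=1$, with three modes. In mode $0$, $b=1$ and $f=0$. In modes $1$ and $2$, $b=0$, and $f$ equals $0$ and $4$ respectively. Player-$\xi$ may switch from $0$ or $1$ to $2$ at cost $2$. Player-$\eta$ may switch from $2$ to $1$ by either of two actions, which cost $2+\tanh x$ and $2-\tanh x$. The data are smooth, and all the assumptions of Theorem \ref{main} hold except H$_L$.

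Let $X$ be the value in mode $1$ just before a date of player-$\xi$, and $Y$ the value in mode $2$ just before a date of player-$\eta$. Then
$$X=\max\bigl\{q^2X,\ -2+4(1-q)+qY\bigr\},\qquad Y=\min\bigl\{4(1-q^2)+q^2Y,\ 2-|\tanh x|+qX\bigr\}.$$
The solution is $Y=2-|\tanh x|+qX$ and
$$X(x)=\Bigl(\frac2{1+q}-\frac{q|\tanh x|}{1-q^2}\Bigr)^+=\Bigl(1-\frac{|x|}h\Bigr)^++o(1),$$
uniformly in $x$. In mode $0$, player-$\xi$ only chooses when to leave, if ever. The value there, just before one of his dates and for $x<0$, is
$$\sup_{k\ge0}e^{-kh}X(x+kh)=e^{x}\bigl(1-\operatorname{dist}(x/h,\mathbb Z)\bigr)+o(1).$$
It has no limit at any $x<0$.\qed
\end{example}

\begin{example}
(Impulses That Are Not Discrete.) Let $n=2$, $b=0$ and $f=\cos x_1+4\cos x_2$. Put $s_j=2^{-j!}$ for $j\ge1$. An impulse is a translation by $(s,\pi)$ and costs $2+s^2$. Player-$\xi$ may use $s=0$ and the $s_j$ with $j$ even. Player-$\eta$ may use $s=0$ and the $s_j$ with $j$ odd. The data are periodic and the costs are state-independent, but the translations do not lie in a discrete group.

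For functions of $x_1$, put $\mathcal Mw=\sup_s[w(\cdot+s)-s^2]$ and $\mathcal Nw=\inf_s[w(\cdot+s)+s^2]$, over the steps of player-$\xi$ and player-$\eta$ respectively. Let $W_1,W_2$ be the bounded solution of
$$W_1=\mathcal M\bigl[(1-q)\cos+qW_2\bigr],\qquad W_2=\mathcal N\bigl[(1-q)\cos+qW_1\bigr].$$
Then $|W_1|,|W_2|\le1$. Put $a=(4q-2)/(1+q)$, so that $a\to1$.

For small $h$, the value on $\{\cos x_2=-1\}$ just before a date of player-$\xi$ is $-a+W_1$. The value on $\{\cos x_2=1\}$ just before a date of player-$\eta$ is $a+W_2$. Indeed, these are the payoffs when each player jumps from his unfavorable line and passes on the other. Passing on the unfavorable line is no better, since there $|f|\ge3$, while the two values are at most $2$ in absolute value. Jumping from the favorable line loses at least $2-o(1)$. So the equations of (R2) hold.

We claim that $W_1\to1$ uniformly along the sequence defined by $1-q=s_j^2$, $j$ even. Write $s=s_j$. Fix $\eps\in(0,1)$ and a smooth $2\pi$-periodic $\zeta$ with $\zeta'=1$ on $\{\cos\le1-\eps/2\}$. Let $w=1-2\eps+6s\zeta$.

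The function $w_1=(1-q)\cos+qw$ has Lipschitz constant $O(s)$. For player-$\eta$, a step of size at least $s_{j-1}$ costs more than it gains, and a step of size at most $s_{j+1}$ gains only $o(s^2)$. Hence $\mathcal Nw_1\ge w_1-o(s^2)$, and
$$(1-q)\cos+q\,\mathcal Nw_1\ge w+2s^2(\cos-1+2\eps)-o(s^2).$$
Now apply $\mathcal M$. Where $\cos\ge1-\eps$, the step $0$ gives at least $w+2\eps s^2-o(s^2)$. Elsewhere, the step $s$ gives at least $w+6s^2-4s^2-s^2-o(s^2)$. For large $j$, $w$ is thus a sub-solution of the monotone contraction whose fixed point is $W_1$. So $W_1\ge w$, which proves the claim.

Along odd $j$, the same argument with the players exchanged gives $W_2\to-1$ uniformly, hence $W_1\to-1$. The value $-a+W_1$ has both $0$ and $-2$ as limit points.\qed
\end{example}

\section{Conclusion}

For discrete impulses with persistent loops, and in particular for switching games with finitely many modes and constant nonnegative costs, the no-free-loop condition is not needed for the values to converge. The QVI may then leave the limit undetermined, and the mean-payoff system (\ref{M}) determines it. The limit can depend on the timing rule, and we make no claim about the Elliott-Kalton values of the game with unrestricted intervention times.

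Section \ref{S5} shows that there is no such theorem for general jumps or general state-dependent costs. Two questions are left open: the rate of convergence in Theorem \ref{main}, and whether a nondegenerate noise common to all modes allows H$_L$ to be dropped for smooth costs.

\end{document}
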